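# Bandit Optimization with Convex Running Averages: Dividing the Dimension by Three

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial bandit optimization in $\mathbb R^d$ when the individual losses are merely Lipschitz and only their running averages are convex. The bounds previously available for this problem are $\Omega(T^{1/2})$, inherited from convex losses, and $\widetilde O(T^{(d+1)/(d+2)})$, inherited from arbitrary Lipschitz losses. We show that the minimax regret is $\widetilde\Theta(T^{1/2})$ on the line and polynomially larger in every higher dimension, even for smooth losses. In the plane, its exponent lies between $6/11$ and $9/16$. In general, the problem is as hard as a Lipschitz bandit problem in about $d/3$ dimensions, and we determine this effective dimension to within $1/9$ for every $d$.

## 1 Introduction

In bandit optimization, a learner picks a point $y_t$ from a convex body $K\subset\mathbb R^d$ on each of $T$ rounds. It pays $f_t(y_t)$ and sees nothing else about the adversary's function $f_t$. Its regret is the amount by which its total loss exceeds that of the best fixed point. For convex losses, a long line of work [4, 5, 11, 14, 21] has led to a regret of $\widetilde O(d^{3/2}\sqrt T)$ [3]. For losses that are only Lipschitz, the optimal rate is $T^{(d+1)/(d+2)}$ up to logarithms [17, 18].

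Dekel, Eldan and Koren [9] proposed to average gradient estimates over a window of rounds. In their analysis, the smoothed losses are replaced by moving averages, and the convexity inequality is applied to these averages. (Hu et al. [16] later showed that the $T^{5/8}$ rate announced in [9] cannot follow from the bias and variance bounds used to derive it. We do not use that claim.) This suggests a question about the model. Define

$$\bar f_t=\frac1{k+1}\sum_{i=0}^k f_{t-i},\qquad\text{with } f_s\equiv0\text{ for }s\le0 .$$

*What regret is achievable if, for some window length, the averages $\bar f_t$ are convex, although the losses themselves are not?*

The cumulative loss $F_t=f_1+\dots+f_t$ equals $(k+1)(\bar f_t+\bar f_{t-k-1}+\cdots)$, and it equals $T\bar f_t$ when $k=T-1$. The assumption is therefore equivalent to the convexity of every $F_t$. With full information this is enough for follow-the-regularized-leader to keep its usual $O(\sqrt T)$ guarantee.

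With bandit feedback, the answer differs from both the convex and the Lipschitz rates. Let

$$d_-=\frac{(d-1)^2}{3d-1},\qquad d_+=\frac{d(d-1)}{3d+1}.$$

We prove that, up to logarithms, the minimax regret lies between $T^{(d_-+1)/(d_-+2)}$ and $T^{(d_++1)/(d_++2)}$. These are the Lipschitz rates with $d_\pm$ in place of $d$. Both numbers are $d/3+O(1)$, and $d_+-d_-=(d^2-1)/(9d^2-1)<1/9$. The resulting exponents of $T$ are:

| $d$ | 1 | 2 | 3 | 10 |
|---|---|---|---|---|
| convex losses | 1/2 | 1/2 | 1/2 | 1/2 |
| **our lower bound** | 1/2 | 6/11 | 3/5 | 0.791… |
| **our upper bound** | 1/2 | 9/16 | 8/13 | 0.796… |
| Lipschitz losses | 2/3 | 3/4 | 4/5 | 0.916… |

Our two exponents coincide for $d=1$. For $d\ge2$ they differ by less than $0.018$, and we leave the exact value open.

The closest earlier model is that of Garber et al. [13] and Sherman et al. [22]. They assume strong convexity of the total loss $F_T$ alone, with gradient feedback and losses arriving in random order. In our setting, convexity of $F_T$ alone does not help. One can follow the standard hard Lipschitz instance, whose mean is $\min\{0,\|x-a\|-\gamma\}$, by equally many rounds of $\max\{0,\|x-a\|-\gamma\}$. The sum is convex and $a$ is optimal in both halves. Cheng et al. [8] consider bandit losses whose deviations from convexity have a bounded total size, whereas here that total can be of order $T$. Adaptive discretization [20] gives better rates when near-optimal points are scarce, which convexity does not ensure. Hazan et al. [15] use moving averages of non-convex losses, but seek only stationary points.

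The difficulty is that the convex object $F_t$ consists of past losses, which can no longer be queried. A learner that becomes interested in a new point must infer its history from points that it was already sampling. Convexity permits such inference within a Dikin ellipsoid of a sublevel set of $F_t$, and these ellipsoids become small and numerous near the boundary of the set. Our algorithm surveys all of them at a coarse accuracy, and then searches the surviving region at a fine accuracy. Our lower bound shows that an adversary can exploit the limits of both steps.

## 2 Preliminaries

We first fix the model and then collect the geometric tools. Proofs of all lemmas appear in Appendix A.

### 2.1 Losses with Convex Running Averages

Let $\mathbb B$ be the Euclidean unit ball and let $K\subseteq\mathbb B$ be a convex body. Each $f_t:K\to[0,1]$ is $1$-Lipschitz, and each $F_t$ is convex. The regret is

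$$\mathcal R(T)=\sum_{t=1}^Tf_t(y_t)-\min_{x\in K}F_T(x).$$

The dimension is fixed, so constants in asymptotic notation may depend on $d$, and $T$ is assumed large in terms of $d$. We write $\ell=\log T$.

For the analysis only, extend $F_t$ to $\mathbb R^d$ by $F_t(x)=\min_{y\in K}\{F_t(y)+T\|x-y\|\}$. The extension is convex and $T$-Lipschitz, and projecting a point onto $K$ does not increase its value. The learner's *lead* over $x$ is

$$W_t(x)=F_t(x)-\sum_{s\le t}f_s(y_s).$$

Thus $W_t$ is convex, $|W_t-W_{t-1}|\le1$ everywhere, and $\mathcal R(T)=-\min W_T$.

### 2.2 Self-Concordant Barriers

We use barriers only to count ellipsoids, through the following standard facts.

**Theorem 1** (Nesterov and Nemirovskii [19, Chapter 2]). *Every convex body $Z$ has a $\vartheta$-self-concordant barrier $\Phi$ with $\vartheta=O(d)$ and positive definite Hessian. For $x\in\operatorname{int}Z$, write $\|v\|_x^2=v^{\mathsf T}\nabla^2\Phi(x)v$. Then:*

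*(i) $x+v\in Z$ whenever $\|v\|_x\le1$;*

*(ii) if $\|v\|_x<1$, then $(1-\|v\|_x)\|\cdot\|_x\le\|\cdot\|_{x+v}\le(1-\|v\|_x)^{-1}\|\cdot\|_x$;*

*(iii) $\nabla\Phi(x)\cdot(y-x)\le\vartheta$ for all $y\in Z$.*

### 2.3 Local Norms and Nets

The algorithm works with shrinking bodies, so it needs a local norm that is monotone in the body.

**Definition 2.** For $x\in\operatorname{int}Z$, the *Macbeath region* is $\mathcal M_Z(x)=(Z-x)\cap(x-Z)$. We write $|\cdot|_{x,Z}$ for the norm whose unit ball is $\mathcal M_Z(x)$.

This norm can only increase when $Z$ shrinks. By Theorem 1(i), $|v|_{x,Z}\le\|v\|_x$.

**Lemma 3.** *(i) Let $W$ be convex on $Z$ with values in an interval of length $B$. If $|p-x|_{x,Z}\le1$, then $|W(p)-W(x)|\le B\,|p-x|_{x,Z}$.*

*(ii) Let $Z'\subseteq Z$ be convex bodies and $x\in\operatorname{int}Z'$. If $|v|_{x,Z'}>2d\,|v|_{x,Z}$ for some $v$, then $\operatorname{vol}\mathcal M_{Z'}(x)\le\frac12\operatorname{vol}\mathcal M_Z(x)$.*

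The exponent $(d-1)/2$ in the next lemma is familiar from polytope approximation [10] and from coverings by Macbeath regions [2]. We include a short proof of the form that we need.

**Lemma 4.** *Let $Z\subseteq3\mathbb B$ be a convex body, $h\in[1/T,2]$ and $\epsilon\in(0,1]$. Suppose that $p_1,\dots,p_n\in Z$ are at distance at least $h/2$ from $\partial Z$, and that $|p_i-p_j|_{p_j,Z}>\epsilon$ for all $i<j$. Then $n=O(\epsilon^{-d}h^{-(d-1)/2}\ell)$.*

**Lemma 5.** *For every convex body $Z$ and $\rho\in(0,1]$ there is a set $G(Z,\rho)\subset Z$ of size $O(\rho^{-d})$ with the following property. If $Z'\subseteq Z$ is a convex body with $\operatorname{vol}Z'\ge\frac12\operatorname{vol}Z$ and $x\in Z'$, then $G(Z,\rho)$ meets $(1-\rho)x+\rho Z'$.*

## 3 Main Results

The algorithm plays points of a $(1/T)$-net $X$ of $K$, with $|X|\le(3T)^d$. We make no attempt at computational efficiency. Set

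$$\alpha=\frac{(d+1)^2}{d^2+5d+2}=\frac{d_++1}{d_++2},\qquad \mu=\frac{d(d+3)}{d^2+5d+2},$$

$$m=\ell^{d+4}T^{\alpha},\quad M=\ell^{d+6}T^{\mu},\quad J=1+d\log_2(2T),\quad \epsilon=\frac1{68dJ},\quad\kappa=\ell^5 .$$

Since $\frac12\le\alpha\le\mu<1$, we have $\ell^5\sqrt T\le m\le M/\ell^2$ and $M\le T$.

**Probes.** A *probe* is a standing request to sample a point $p\in X$. It has a *scale* $\Lambda\ge m$ and is open for an interval of rounds, called its *life*. On the $i$-th round of its life, its *rate* is

$$\kappa\,(\bar\imath+\Lambda)/\Lambda^2, \tag{1}$$

where $\bar\imath$ is the least power of two that is at least $i$. On each round, Algorithm 1 produces an estimate $\hat f_t(p)$ for every open probe. We call $\hat f_t(p)-f_t(y_t)$ the probe's *reading*. It estimates $W_t(p)-W_{t-1}(p)$. Probes are opened and closed by two rules.

**The survey rule.** There is one *level* for each $\Lambda\in\{M,2M,4M,\dots\}$, ending with the first value that is at least $T$. Level $\Lambda$ keeps a set $S_\Lambda$ of *survivors*, initially $X$, and a score $\widehat W^\Lambda(x)$ for each survivor, initially $0$. Its *zone* is

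$$Z_\Lambda=\operatorname{conv}(S_\Lambda)+(\Lambda/T)\,\mathbb B .$$

The level owns probes of scale $\Lambda$, and each survivor uses one of them as its *proxy*.

- Before each round, go through the survivors $x$ that have no proxy, or whose proxy $p$ has $|p-x|_{x,Z_\Lambda}>2d\epsilon$. Assign to $x$ an open probe of this level with $|p-x|_{x,Z_\Lambda}\le\epsilon$, opening one at $x$ if none exists. Then close the level's probes that serve no survivor.
- After each round, add to each survivor's score the reading of its proxy. Except at the top level, remove the survivors whose score is at least $\Lambda$.

**The sentinel rule.** This rule operates in *epochs* for as long as $S_M$ is nonempty, after which its probes are closed. The first epoch begins on round 1. A new one begins whenever $\operatorname{vol}Z_M$ has dropped below half of its value at the start of the current epoch.

- At the start of an epoch, close all sentinels. Project the points of $G(Z_M,m/M)$ onto $K$ and round them to $X$. At each resulting point, open a probe of scale $m$, called a *sentinel*.
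- When the readings of a sentinel of scale $\Lambda$ sum to at least $\Lambda$, replace it by a new sentinel of scale $2\Lambda$ at the same point.

---
**Algorithm 1:** Bandit optimization with convex running averages

For $t=1,\dots,T$:

1. Open and close probes by the two rules. Give each new probe the weight $V=1$.
2. Let $q_t(p)$ be the total rate of the open probes at $p$. Let $w_t$ be the probability vector in which $w_t(p)$ is proportional to the sum of $V/\Lambda$ over these probes.
3. Draw $y_t$ from $\pi_t=(q_t+w_t)/(1+\|q_t\|_1)$ and observe $f_t(y_t)$.
4. For $p$ in the support of $\pi_t$, set $\hat f_t(p)=f_t(y_t)\mathbf 1\{y_t=p\}/\pi_t(p)$ and $r_t(p)=w_t\cdot\hat f_t-\hat f_t(p)$.
5. Update the weight of each open probe by $V\leftarrow V\big(1+\sqrt\kappa\,r_t(p)/\Lambda\big)+1$.

---

Several ingredients are borrowed. Step 5 is the Prod update [7] with individual learning rates [12]. Shrinking regions appear in [1, 5, 14], and the last two of these also exploit negative regret against discarded points. Continuing to sample discarded actions at a reduced rate is an idea of Bubeck and Slivkins [6].

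**Theorem 6.** *Let $f_1,\dots,f_T:K\to[0,1]$ be $1$-Lipschitz with every $F_t$ convex. The losses may depend on the learner's past plays. With probability at least $1-1/T$, Algorithm 1 satisfies*

$$\mathcal R(T)=O\big(T^{(d_++1)/(d_++2)}\log^{d+5}T\big).$$

For $d=1$ this is $\widetilde O(\sqrt T)$, which is optimal up to logarithms even for linear losses. In higher dimensions that rate is unattainable.

**Theorem 7.** *Let $d\ge2$, $K=\mathbb B$ and $2\le k<T$. For every learner there is a fixed sequence of $1$-Lipschitz losses $f_t:K\to[0,1]$, with all the moving averages $\bar f_t$ convex, for which*

$$\mathbb E\,\mathcal R(T)=\Omega\big(k^{(d_-+1)/(d_-+2)}/\sqrt{\log T}\big).$$

*If the losses must also be $1$-smooth, the same holds with the exponent $(d_-+2)/(d_-+4)$.*

Taking $k=T-1$ gives the lower bound stated in the introduction. For smooth losses, the class considered in [9], the exponent exceeds $1/2$ for all $d\ge2$ and exceeds $2/3$ for all $d\ge8$.

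## 4 Analysis

### 4.1 Proof of Theorem 6

The plan is to show that the lead can rise but can hardly fall. We prove this first at the probes, and then use convexity to transfer it to all other points.

A probe of scale $\Lambda$ will cost about $\kappa/\Lambda$ per round, so we begin by counting probes with these weights. The choice of $\alpha$ and $\mu$ balances the survey against the sentinels in this count.

**Lemma 8.** *The following hold surely.*

*(i) At each level, a point is assigned a proxy at most $J$ times. There are at most $J$ epochs.*

*(ii) On each round, the sum of $1/\Lambda$ over the open probes is $O(m/(T\ell^8))$, and $\|q_t\|_1\le1$.*

All of the randomness is handled by the next lemma.

**Lemma 9.** *With probability at least $1-1/T$, the following holds for every probe, say at $p$ with scale $\Lambda$, and every interval $I$ of its life. Each of*

$$\Big|\sum_{t\in I}\big(\hat f_t(p)-f_t(p)\big)\Big|,\qquad \sum_{t\in I}r_t(p),\qquad\sum_{t\in I}q_t\cdot(\hat f_t-f_t)$$

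*is at most $\epsilon\Lambda/4$.*

We assume this event from now on. Sampling a probe is costly only to the extent that the lead at that probe rises. This gives the following implication.

**Lemma 10.** *Suppose that, up to round $t$, the lead at each probe rises by at most four times its scale over any interval of its life. Then, up to round $t$, the lead at each probe falls by at most $\epsilon$ times its scale over any such interval.*

To bound the rises we need accurate scores. Accurate scores require the lead to be bounded on the zones, which in turn requires a bound on the falls. We therefore prove these statements together.

*Proof of Theorem 6.* Let $j_t\le J$ be the number of epochs begun by round $t$, with $j_0=0$. We prove the following by complete induction on $t$.

- **(a)** The conclusion of Lemma 10 holds up to round $t$.
- **(b)** If $x\in S_\Lambda$ during round $t$, its score after that round is within $\Lambda/4$ of $W_t(x)$.
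- **(c)** $W_t\ge-6j_tm$ on $X$.

At $t=0$ all leads and scores on $X$ vanish. Assume the claims before time $t$.

*The lead is bounded on the zones.* Let $s\le t$ and let $Z_\Lambda$ be a zone during round $s$. Then

$$-\Lambda\le W_{s-1}\le3\Lambda\quad\text{and}\quad-\Lambda\le W_s\le3\Lambda\qquad\text{on }Z_\Lambda. \tag{2}$$

Indeed, by (c), both functions are at least $-6Jm-2\ge-M$ everywhere. Each survivor has $W_{s-1}(x)\le5\Lambda/4$. This follows from (b) and the removal rule, or from $T\le\Lambda$ at the top level. Convexity and the Lipschitz bound then give $W_{s-1}\le9\Lambda/4$ on $Z_\Lambda$, and $W_s\le W_{s-1}+1$.

*Claim (a).* An open survey probe lies in its zone, so by (2) its lead rises by at most $4\Lambda$. Now consider a sentinel of scale $\Lambda$, and measure its lead relative to the time when it was opened. By the replacement rule and Lemma 9, this quantity never exceeds $\Lambda+\epsilon\Lambda+1$ during its life. By (a), it is at least $-\epsilon\Lambda$ through round $t-1$. Its rises are thus also at most $4\Lambda$, and Lemma 10 applies.

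*Claim (b).* Let $x\in S_\Lambda$ during round $t$, and suppose that it uses the proxy $p$ on rounds $s+1,\dots,s'$, where $s'\le t$. By (2) and Lemma 3(i), the leads at $x$ and $p$ differ by at most $8d\epsilon\Lambda$ at both times $s$ and $s'$. By Lemma 9, the readings on these rounds therefore sum to $W_{s'}(x)-W_s(x)$, up to an error of $17d\epsilon\Lambda$. At most $J$ such stretches cover rounds $1,\dots,t$, and $17d\epsilon J=1/4$. This proves (b). The same argument, with (a) in place of Lemma 9, gives

$$W_t(x)\ge W_s(x)-\Lambda/4\qquad\text{for all }s\le t. \tag{3}$$

*Claim (c).* Let $x\in X$. Suppose first that $x\notin S_M$ during round $t$, and let $2\Lambda$ be the lowest level at which it survives. It was removed from level $\Lambda$ after some round $s<t$, so $W_s(x)\ge3\Lambda/4$ by (b). Applying (3) at level $2\Lambda$ gives $W_t(x)\ge\Lambda/4>0$.

Now suppose that $x\in S_M$. By Lemma 5 with $\rho=m/M$, the net of the current epoch has a point in $(1-\rho)x+\rho Z_M$. By (2) and convexity, the lead at this point is at most $W_t(x)+4m$. Projection and rounding add at most $1$. Hence some sentinel location $p$ satisfies $W_t(p)\le W_t(x)+5m$.

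Let $s$ be the round preceding the epoch. We claim that $W_t(p)\ge W_s(p)-\epsilon m$. If the sentinel at $p$ still has scale $m$, this is (a). Otherwise, let its current scale be $\Lambda$. Each of its predecessors saw the lead rise by at least $1-\epsilon$ times its own scale. The total change is therefore at least $(1-\epsilon)\Lambda/2-\epsilon\Lambda\ge0$.

It follows that $W_t(x)\ge W_s(p)-6m\ge-6j_tm$, which completes the induction. Finally, $\mathcal R(T)\le6Jm+1$. $\square$

### 4.2 Proof of Theorem 7

The construction rests on an identity that holds for all real $A$ and $B$:

$$A_++B_++\min\{0,\max\{A,B\}\}=\max\{A,\,B,\,A+B\}. \tag{4}$$

When $A$ and $B$ are convex functions, playing the three terms on the left in three equal phases keeps every cumulative loss convex. The third term is a well supported on the overlap of $\{A<0\}$ and $\{B<0\}$, and this overlap can be very small.

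We take $\{A<0\}$ to be a solid paraboloid with a small spike, and $\{B<0\}$ to be a halfspace that just catches the tip. The spike is too expensive to find during the first phase. The second phase reveals roughly where it was, but by then it can no longer be examined.

Write $x=(u,z)\in\mathbb R^{d-1}\times\mathbb R$. Let $\gamma>0$ be small and put $b=\gamma^{d/(3d-1)}$, so that

$$b^{d+1}\gamma=\gamma^{d_-+2},\qquad(\gamma/b^2)^{d-1}=\gamma^{d_-}. \tag{5}$$

Draw $c$ uniformly from the centered ball of radius $1/4$ in $\mathbb R^{d-1}$, and then draw $a$ uniformly from the ball of radius $b/2$ around $c$. With $b_a=(b^2+\|a-c\|^2)^{1/2}$, define

$$A=\|u\|^2-(b_a-\|u-a\|)_+^2-z,\qquad B=z-2c\cdot u+\|c\|^2+b^2-2\gamma .$$

Let $g_0,g_1,g_2,g_3$ be obtained by averaging, over balls of radius $\gamma/12$, the respective functions

$$(\|u\|^2-z)_+,\qquad A_+,\qquad B_+,\qquad\min\{0,\max\{A,B\}\}.$$

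**Lemma 11.** *For sufficiently small $\gamma$, the following hold on $\mathbb B$.*

*(i) Each $g_i$ is bounded by $2$ in absolute value, $3$-Lipschitz and $(36d/\gamma)$-smooth. The functions $g_0$, $g_1$, $g_2$ and $g_1+g_2+g_3$ are convex, and $\min g_0=0$.*

*(ii) $0\le g_0-g_1\le\min\{g_0,2b^2\}$, and $g_0=g_1$ unless $\|u-a\|\le2b$.*

*(iii) $-\gamma\le g_3\le0$, and $g_3=0$ unless $\|u-a\|\le3\gamma/b$.*

*(iv) The functions $g_1,g_2,g_3$ have a common minimizer $x^\star$, and $g_3(x^\star)\le-3\gamma/4$.*

*Proof of Theorem 7.* Let $n=\lfloor(k+1)/3\rfloor$ and $\sigma=1/(10\sqrt\ell)$. Take $\beta=1/8$ in the Lipschitz case and $\beta=\gamma/(36d)$ in the smooth case. Define $\gamma$ by

$$\beta^2n\gamma^{d_-+2}=c_0\sigma^2, \tag{6}$$

where $c_0>0$ is a sufficiently small constant. This also makes $\gamma$ small.

*The losses.* Let $h_1,h_2,\dots$ have period $k+1$. A period consists of $n$ copies of $g_1$, then $n$ of $g_2$, then $n$ of $g_3$, and then at most two zero functions. Set

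$$f_t=\tfrac12+\xi_t+\beta h_t,$$

where the $\xi_t$ are independent $N(0,\sigma^2)$ variables clipped to $[-\frac14,\frac14]$.

By Lemma 11(i), the losses have the required range and regularity. Every complete window of the $h_t$ sums to $n(g_1+g_2+g_3)$. Every window truncated at round 1 sums to a nonnegative combination of $g_1$, $g_2$ and $g_1+g_2+g_3$. So every $\bar f_t$ is convex.

Clipping occurs on some round with probability at most $2/T^2$. Ignoring it changes the expected regret by $O(1/T)$, so we treat the noise as Gaussian, letting the learner respond arbitrarily to feedback outside $[0,1]$.

*A reference game.* Consider the first $3n$ rounds with $(g_1,g_2,g_3)$ replaced by $(g_0,g_2,0)$, and write $\mathbb E_0$ for expectation in this game, including over $(c,a)$. Here the first $n$ plays are independent of $(c,a)$, and all plays are independent of $a$ given $c$.

Let $\Gamma=\mathbb E_0\sum_{t\le n}g_0(y_t)$. If $\Gamma\ge\gamma n$, the learner has expected regret at least $\beta\gamma n$ on the convex losses $\frac12+\xi_t+\beta g_0$. Assume therefore that $\Gamma<\gamma n$.

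Let $N$ count the rounds $2n<t\le3n$ on which $y_t=(u_t,z_t)$ satisfies $\|u_t-a\|\le3\gamma/b$. By (5),

$$\mathbb E_0N\le n(6\gamma/b^2)^{d-1}=O(n\gamma^{d_-}),$$

which is at most $n/4$ for small $\gamma$.

*The two games are close.* For fixed $(c,a)$, consider the laws of the plays and feedback on the first $3n$ rounds. By the chain rule, the Kullback–Leibler divergence of the reference law from the true law is $\beta^2/(2\sigma^2)$ times the reference expectation of

$$\sum_{t\le n}(g_0-g_1)(y_t)^2+\sum_{2n<t\le3n}g_3(y_t)^2 .$$

A fixed $u$ lies within $2b$ of $a$ with probability $O(b^{d-1})$. By Lemma 11(ii)–(iii), (5) and (6), the average divergence is at most

$$\frac{\beta^2}{2\sigma^2}\Big(2b^2\cdot O(b^{d-1})\,\Gamma+\gamma^2\,\mathbb E_0N\Big)=O\Big(\frac{\beta^2n\gamma^{d_-+2}}{\sigma^2}\Big)=O(c_0).$$

By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. Hence $\mathbb EN\le n/2$ in the true game.

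*The regret.* By Lemma 11(iv), no round contributes negative regret against $x^\star$. Each round of the third phase that is not counted by $N$ contributes at least $3\beta\gamma/4$. So in both cases the expected regret is $\Omega(\beta\gamma n)$, and some fixed realization of the losses attains this bound. Solving (6) for $\gamma$, with each of the two choices of $\beta$, gives the stated rates. $\square$

The gap between the theorems has a single source. The survey contends with the same $(d-1)/2$-dimensional family of boundary caps in which the adversary hides the spike. The sentinels, however, fill a $d$-dimensional region, whereas the tip of the spike ranges over a hyperplane.

## A Proofs

### A.1 Proof of Lemma 3

(i) Let $v=p-x\ne0$ and $s=|v|_{x,Z}$, so that $x\pm v/s\in Z$. The identity $p=(1-s)x+s(x+v/s)$ gives $W(p)-W(x)\le sB$. The identity $x=\frac1{1+s}p+\frac s{1+s}(x-v/s)$ gives $W(x)-W(p)\le sB$.

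(ii) Write $\mathcal M'\subseteq\mathcal M$ for the two regions, and rescale $v$ to lie on the boundary of $\mathcal M$. There are a unit vector $e$ and $\omega>0$ such that $\mathcal M'\subseteq\{y:|e\cdot y|\le\omega\}$ and $e\cdot v>2d\omega$. Let $S$ be the $(d-1)$-dimensional volume of $\mathcal M'\cap e^\perp$. By Brunn's theorem this is the largest section orthogonal to $e$, so $\operatorname{vol}\mathcal M'\le2\omega S$. The double cone over this section with apexes $\pm v$ lies in $\mathcal M$ and has volume $2S(e\cdot v)/d>4\omega S$. $\square$

### A.2 Proof of Lemma 4

Let $\Phi$ be the barrier of Theorem 1, and let $E_i=\{y:\|y-p_i\|_{p_i}\le\epsilon/4\}$. These ellipsoids are disjoint. Indeed, if $y\in E_i\cap E_j$ with $i<j$, two applications of Theorem 1(ii) give $\|y-p_i\|_{p_j}\le(4/3)^2\epsilon/4$. Then $|p_i-p_j|_{p_j,Z}\le\|p_i-p_j\|_{p_j}<\epsilon$, a contradiction.

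By Theorem 1(ii), $\int_{E_i}\sqrt{\det\nabla^2\Phi}=\Omega(\epsilon^d)$. By Theorem 1(i), $E_i\subseteq\frac34p_i+\frac14Z$, so $E_i$ is at distance at least $h/4$ from $\partial Z$.

Let $U_s$ be the set of points of $Z$ whose distance from $\partial Z$ lies in $[s,2s)$. The surface area of $Z$ is $O(1)$, so $\operatorname{vol}U_s=O(s)$. By Theorem 1(iii), $\|\nabla\Phi\|\le\vartheta/s$ on $U_s$. Since $\nabla\Phi$ is injective, a change of variables gives $\int_{U_s}\det\nabla^2\Phi=O(s^{-d})$. By Cauchy–Schwarz,

$$\int_{U_s}\sqrt{\det\nabla^2\Phi}=O\big(s^{-(d-1)/2}\big).$$

The $O(\ell)$ nonempty shells with $s=h/4,h/2,h,\dots$ cover all the $E_i$. Summing over them proves the lemma. $\square$

### A.3 Proof of Lemma 5

The statement is affine invariant, so by John's theorem we may assume $\mathbb B\subseteq Z\subseteq d\mathbb B$. The John ellipsoid of $Z'$ has volume at least $\frac12d^{-d}\operatorname{vol}\mathbb B$, and its semi-axes are at most $d$. Each semi-axis is therefore at least $c=\frac12d^{1-2d}$. Hence $(1-\rho)x+\rho Z'$ is a subset of $Z$ that contains a ball of radius $c\rho$. Take $G(Z,\rho)$ to be a $c\rho$-net of $Z$ of minimum size. $\square$

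### A.4 Proof of Lemma 8

(i) Fix a level and let $h=\Lambda/T\in[1/T,2]$. For a survivor $x$, both $\mathcal M_{Z_\Lambda}(x)$ and $Z_\Lambda$ have volume between $h^d\operatorname{vol}\mathbb B$ and $(1+h)^d\operatorname{vol}\mathbb B$. The ratio of these bounds is at most $(2T)^d$. Zones only shrink. By Lemma 3(ii), the volume of $\mathcal M_{Z_\Lambda}(x)$ halves between consecutive assignments. The volume of $Z_M$ halves between the starts of consecutive epochs.

(ii) Order the open probes of a level by their time of creation. When $p_j$ was opened, every earlier $p_i$ satisfied $|p_i-p_j|_{p_j,Z_\Lambda}>\epsilon$, and this persists as the zone shrinks. Each open probe $p$ serves a survivor $x$ with $|p-x|_{x,Z_\Lambda}\le\frac12$. Thus $p\in\frac12x+\frac12Z_\Lambda$, so $p$ is at distance at least $h/2$ from the boundary.

By Lemma 4, the level has $O(\ell^{d+1}(T/\Lambda)^{(d-1)/2})$ open probes. There are also $O((M/m)^d)$ sentinels, each of scale at least $m$. The sum $\nu$ of the inverse scales therefore satisfies

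$$\frac{T\nu}m=O\left(\frac{\ell^{d+1}(T/M)^{(d+1)/2}}{m}+\frac{TM^d}{m^{d+2}}\right)=O(\ell^{-8}).$$

The powers of $T$ cancel because $(1-\mu)(d+1)/2=\alpha$ and $1+d\mu=(d+2)\alpha$. Finally, (1) gives $\|q_t\|_1\le\kappa\nu(2T/m+1)=O(\ell^{-3})$, which is at most $1$. $\square$

### A.5 Proof of Lemma 9

We use Freedman's inequality in the following form. If martingale differences are bounded by $L$ and their conditional variances sum to at most $v$, then their sum is $O(\sqrt{v\lambda}+L\lambda)$ in absolute value with probability at least $1-2e^{-\lambda}$.

There are only $T^{O(1)}$ choices of a point, a scale, an opening round and an interval. We fix one choice, restrict the sums to the predictable set of rounds on which such a probe is open, and take a union bound with $\lambda=O(\ell)$.

By Lemma 8, $\pi_t\ge(q_t+w_t)/2$. So $q_t\cdot\hat f_t$ and $w_t\cdot\hat f_t$ lie in $[0,2]$. The third sum is thus $O(\sqrt{T\ell})$, which is at most $\epsilon m/4$.

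Let $\theta_t\le1$ be the rate of the probe. By (1),

$$1/\theta_t\le\Lambda/\kappa,\qquad\sum_t1/\theta_t=O(\ell\Lambda^2/\kappa).$$

Both $\hat f_t(p)$ and $|r_t(p)|$ are at most $2/\theta_t$. Their conditional second moments are at most $2/\theta_t$ and $4+2/\theta_t\le6/\theta_t$, respectively. Freedman's inequality bounds the first sum by $O(\ell\Lambda/\sqrt\kappa)$. Applied to the centered variables $r_t(p)^2$, it also gives $\sum_{t\in I}r_t(p)^2=O(\ell\Lambda^2/\kappa)$.

For the second sum, put $\eta=\sqrt\kappa/\Lambda$. We have $\eta|r_t(p)|\le2/\sqrt\kappa\le\frac12$, so all weights remain at least $1$. Since $w_t\cdot r_t=0$, the multiplicative part of step 5 preserves the total weight of the open probes. The additive part and the new probes contribute $T^{O(1)}$ in total. Hence

$$\prod_{t\in I}\big(1+\eta r_t(p)\big)\le T^{O(1)}.$$

Using $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$, we obtain

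$$\sum_{t\in I}r_t(p)\le\frac{O(\ell)}\eta+\eta\sum_{t\in I}r_t(p)^2=O(\ell\Lambda/\sqrt\kappa).$$

This suffices, because $\ell/\sqrt\kappa=\ell^{-3/2}$ and $\epsilon=\Theta(1/\ell)$. $\square$

### A.6 Proof of Lemma 10

Fix a probe at $p$ of scale $\Lambda$ and an interval $I\subseteq[1,t]$ of its life. Since $\pi_s\cdot\hat f_s=f_s(y_s)$, we have $(q_s+w_s)\cdot\hat f_s=(1+\|q_s\|_1)f_s(y_s)$. Rearranging gives

$$W_{s-1}(p)-W_s(p)=r_s(p)+\big(\hat f_s(p)-f_s(p)\big)+q_s\cdot(\hat f_s-f_s)+q_s\cdot(W_s-W_{s-1}).$$

Sum this over $s\in I$. By Lemma 9, the first three terms contribute at most $3\epsilon\Lambda/4$.

Split the last term among the probes. Consider one of scale $\Lambda'$ that has been open for $\tau$ rounds by time $t$. Its rate is $\kappa/\Lambda'+\kappa\bar\imath/\Lambda'^2$. The first part contributes at most $\kappa\tau/\Lambda'$. For the second part, the increments of the lead telescope over each block of $I$ on which $\bar\imath$ is constant, and by hypothesis they sum to at most $4\Lambda'$. The distinct values of $\bar\imath$ sum to at most $4\tau$, so this part contributes at most $16\kappa\tau/\Lambda'$.

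By Lemma 8(ii), the total over all probes is at most

$$17\kappa\sum\tau/\Lambda'=O(\kappa m/\ell^8)=O(m/\ell^3),$$

which is at most $\epsilon\Lambda/4$. $\square$

### A.7 Proof of Lemma 11

(i) Up to an affine term, $A$ equals $\chi(\|u-a\|)$, where $\chi(s)=s^2-(b_a-s)_+^2$. The derivative $\chi'(s)=2\max\{s,b_a\}$ is positive and nondecreasing, so $A$ is convex. The function $B$ is affine. The convexity claims now follow from (4), since averaging preserves convexity.

For small $\gamma$, the four functions before averaging are $3$-Lipschitz and bounded by $2$ on $1.1\,\mathbb B$. The average of a function $g$ over balls of radius $\delta$ has gradient $(d/\delta)\,\mathbb E[g(x+\delta e)e]$, with $e$ uniform on the unit sphere [11]. This gives the smoothness bound. Also, $g_0\ge0$, with equality at $(0,\frac12)$.

(ii) The function $A$ is obtained from $\|u\|^2-z$ by subtracting a quantity in $[0,b_a^2]$ that vanishes when $\|u-a\|\ge b_a$. The claims follow from $b_a^2\le\frac54b^2$ and $b_a+\gamma/12\le2b$.

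(iii) We have $A+B=\psi(u)-2\gamma$, where

$$\psi(u)=\|u-c\|^2+b^2-(b_a-\|u-a\|)_+^2$$

is convex. For $v=u-a$ with $\|v\|\le b_a$, expanding the squares gives

$$\psi(u)=2v\cdot(a-c)+2b_a\|v\|\ge b\|v\| .$$

Since $\psi(a)=0$, convexity extends this inequality to all $v$. Hence $\max\{A,B\}\ge(A+B)/2\ge b\|v\|/2-\gamma$. This is at least $-\gamma$, and it is nonnegative when $\|v\|\ge2\gamma/b$. Averaging enlarges the support by at most $\gamma/12$.

(iv) At the point $(a,\|a\|^2-b_a^2+\gamma)\in\mathbb B$ we have $A=B=-\gamma$. By the Lipschitz bound, $g_3\le-3\gamma/4$ there. Let $x^\star$ minimize $g_3$ on $\mathbb B$. Some point of the averaging ball around $x^\star$ has $\max\{A,B\}\le-3\gamma/4$. That ball has diameter $\gamma/6$, so $A$ and $B$ are negative throughout it. Thus the nonnegative functions $g_1$ and $g_2$ both vanish at $x^\star$. $\square$
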